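# The exact limit of the incremental extreme learning machine with complex product nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang, Li, Chen and Siew [Incremental extreme learning machine with fully complex hidden nodes, Neurocomputing 71 (2008) 576–583] stated sufficient conditions for the incremental extreme learning machine (I-ELM) with random complex product nodes to converge to its target. This paper determines the limit of I-ELM, whether or not it equals the target. The activation function need only satisfy a local integrability condition. The weights and biases may be sampled from any connected open sets, provided that arbitrarily small weights can occur. We identify a closed set of inputs, the *blind set*, such that the limit is almost surely the target outside this set and the projection of the target onto the closure of an explicit polynomial space inside it. Necessary and sufficient conditions for universal approximation follow for every number of factors per node. For the activation functions arcsin, arccos and arcsinh, the bias radius used in the original experiments is the smallest one that gives universal approximation.

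*Keywords:* Feedforward networks; Complex activation function; Product nodes; I-ELM; Polyharmonic functions; Support theorem

## 1. Introduction

A feedforward network with one hidden layer can be built by drawing its hidden nodes at random and fitting only the output weights. In the incremental extreme learning machine (I-ELM) [9], each output weight is computed once, when its node is added. Huang, Li, Chen and Siew [10] carried this method to the complex domain and allowed a node to be a product of several additive nodes with a common bias. Which functions such a network can learn depends on the activation function $\sigma$, the number of factors and the sampling range. Earlier work answers parts of this question.

(1) In the real domain, Leshno et al. [13] showed that, under mild regularity, additive nodes are universal exactly when $\sigma$ is not a polynomial. Hornik [8] showed that small weights suffice, with biases in an interval on which $\sigma$ is not a polynomial. Sun et al. [16] and Darges [2] gave sufficient conditions for random nodes whose output weights are fitted jointly.

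(2) The closest result is due to Voigtlaender [17]. Suppose that $\sigma$ is locally bounded and the closure of its set of discontinuities is null. Then complex additive nodes with unrestricted, tunable parameters are universal in the uniform norm exactly when $\sigma$ is not almost everywhere equal to a polyharmonic function. That paper does not treat product nodes, and it leaves arctan and arctanh undecided. It also points out that [10] relies on incorrect claims of [12] and on an unproved density lemma.

(3) Geuchen and Voigtlaender [5] obtained approximation rates for tunable additive nodes when $\sigma$ is smooth and not polyharmonic on some open set. The activation functions tested in [10] do not satisfy this hypothesis, since they are holomorphic wherever they are smooth.

(4) The residual of I-ELM follows a randomized Kaczmarz iteration. Berthier et al. [1] and Dereziński and Dong [3,4] obtained rates for such iterations. These results do not identify the space that the random nodes span.

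Thus the earlier results do not say which activation functions work for product nodes. Nor do they cover biases confined to a region where $\sigma$ is holomorphic, which is the situation in the experiments of [10].

In this paper we settle both questions by computing the almost sure limit of I-ELM (Theorem 3.1). The main new step is a support theorem: a singularity of $\sigma$ removes every constraint on the network at each input that can reach it. When the weights are unrestricted and $\sigma$ is not almost everywhere zero on the bias range, the activation functions that fail are exactly the following.

| Supremum $s^*$ of the number of factors | Activation functions that are not universal |
|---|---|
| $s^*=1$ | polyharmonic |
| $2\le s^*<\infty$ | polyanalytic functions and their conjugates |
| $s^*=\infty$ | holomorphic functions and their conjugates |

The first row is the criterion of [17], obtained here in $L^2$ for random nodes, without continuity or local boundedness, and with an arbitrarily small bias range. To our knowledge, the other two rows and the formula for the limit are new.

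## 2. Preliminaries

### 2.1. Review of I-ELM in the complex domain

Let $\mu$ be a finite Borel measure on a compact set $Z\subset\mathbb C^d$. We use the inner product $\langle u,v\rangle=\int u\bar v\,d\mu$ and the norm $\|\cdot\|$ of $L^2(\mu)$, and write $\mathbf a\cdot\mathbf z=\sum_j a_jz_j$. The $n$th hidden node, of *order* $s_n$, is

$$g_n(\mathbf z)=\prod_{l=1}^{s_n}\sigma(\mathbf a_{nl}\cdot\mathbf z+b_n).\tag{1}$$

For a target $f$, I-ELM starts from $f_0=0$ and, with $e_n=f-f_n$, sets

$$f_n=f_{n-1}+\beta_ng_n,\qquad \beta_n=\frac{\langle e_{n-1},g_n\rangle}{\|g_n\|^2}.\tag{2}$$

We put $\beta_n=0$ if $\|g_n\|=0$.

Theorem 3.1 of [10] concerns Lebesgue measure and continuous targets. It asserts that $\|e_n\|\to0$ almost surely if $\sigma$ is continuous and discriminatory, or bounded, nonlinear and piecewise continuous, and the parameters have a continuous distribution. We do not use that assertion. Section 4.3 shows that it needs further hypotheses on both the distribution and the orders.

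### 2.2. Symbols and definitions

Throughout, $A\subset\mathbb C^d$ and $B\subset\mathbb C$ are nonempty connected open sets, and $0$ lies in the closure $\operatorname{cl}A$. The set of orders $S$ is a nonempty set of positive integers. The function $\sigma:\mathbb C\to\mathbb C$ is Borel measurable, and

$$\sigma\in L^{2s}_{\rm loc}(\mathbb C)\quad\text{for every }s\in S.\tag{3}$$

This includes both classes of activation functions in [10], and it allows logarithmic singularities.

**Definition 2.1.** For each $s\in S$, let $\pi_s$ be a probability distribution on $A^s\times B$ with an almost everywhere positive density. The sequence (1) is *randomly generated from* $(A,B,S)$ if the nodes are independent, the parameters of a node of order $s$ have distribution $\pi_s$, and one of the following holds.

(i) The orders are independent and identically distributed, and $S$ is the set of values that they take with positive probability.

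(ii) The orders are deterministic with values in $S$, and for some $L$, any $L$ consecutive orders include every element of $S$.

Constant and periodic orders are covered. So are Gaussian parameters, and uniform parameters on balls or boxes when the weight range contains or touches the origin. By (3) and Hölder's inequality, $\|g_n\|^2$ is locally integrable in the bias for fixed weights. Hence $g_n\in L^2(\mu)$ almost surely.

Let $\partial=\frac12(\partial_x-\mathrm i\partial_y)$ and $\bar\partial=\frac12(\partial_x+\mathrm i\partial_y)$, so that $\Delta=4\partial\bar\partial$. Derivatives of $\sigma$ are taken in the sense of distributions. On an open set, $\sigma$ is *polyharmonic* if $\Delta^m\sigma=0$ for some $m\ge1$, *polyanalytic* if $\bar\partial^m\sigma=0$ for some $m\ge1$, and *holomorphic* if $\bar\partial\sigma=0$.

**Definition 2.2.** Let $\mathbb N_0=\{0,1,2,\dots\}$ and put

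$$\Lambda=\{(p,q)\in\mathbb N_0^2:\ \partial^p\bar\partial^q\sigma\text{ is not the zero distribution on }B\},\qquad \Gamma=\bigcup_{s\in S}s\Lambda,$$

where $s\Lambda=\Lambda+\dots+\Lambda$ has $s$ summands. For $D\subset\mathbb N_0^2$, let $\mathcal P_D$ be the span of the monomials $\mathbf z^\alpha\bar{\mathbf z}^\gamma$ with $(|\alpha|,|\gamma|)\in D$. In particular, $\mathcal P_\emptyset=\{0\}$.

The set $\Lambda$ is closed under decreasing either coordinate. It equals $\mathbb N_0^2$ exactly when $\sigma$ is not polyharmonic on $B$.

**Definition 2.3.** Let $G$ be the union of all connected open sets containing $B$ on which $\sigma$ is polyharmonic. The *blind set* is

$$K=\{\mathbf z\in\mathbb C^d:\ \mathbf a\cdot\mathbf z+b\in G\ \text{ for all }\mathbf a\in A,\ b\in B\}.\tag{4}$$

If $\sigma$ is not polyharmonic on $B$, then $G$ and $K$ are empty.

Since $B$ is open, a small change of $\mathbf z$ or $\mathbf a$ in $\mathbf a\cdot\mathbf z+b$ can be absorbed into $b$. It follows that $K$ is closed, and that $A$ may be replaced by $\operatorname{cl}A$ in (4).

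For the ball $A=\{|\mathbf a|<R\}$, with $0<R\le\infty$, and $\emptyset\ne G\ne\mathbb C$, the definition gives

$$K=\{|\mathbf z|\le\rho/R\},\qquad \rho=\operatorname{dist}(B,\mathbb C\setminus G).\tag{5}$$

### 2.3. Necessary lemmas

The first lemma collects standard facts; see [7, Section 4.4] for part (a).

**Lemma 2.1.** *(a) A distribution $u$ satisfying $\partial^p\bar\partial^qu=0$ on an open subset of $\mathbb C$ is polyharmonic there, and is given by a real-analytic function.*

*(b) A real-analytic function on a connected open set is either identically zero or nonzero almost everywhere.*

In particular, $\sigma$ agrees almost everywhere on $G$ with a real-analytic function.

For a distribution $\tau$ on $\mathbb C$ and $\varphi\in C_c^\infty(B)$, define the smooth function $\tau_\varphi(w)=\tau(\varphi(\cdot-w))$. If $\tau$ is locally integrable, then $\tau_\varphi(w)=\int\tau(w+b)\varphi(b)\,db$, where $db$ is area measure. With $p=|\alpha|$ and $q=|\gamma|$, the chain rule gives

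$$\partial_{\mathbf a}^\alpha\bar\partial_{\mathbf a}^\gamma\big[\tau_\varphi(\mathbf a\cdot\mathbf z)\big]=(-1)^{p+q}\,\mathbf z^\alpha\bar{\mathbf z}^\gamma\,\tau_{\partial^p\bar\partial^q\varphi}(\mathbf a\cdot\mathbf z).\tag{6}$$

The next lemma is the support theorem. The device of differentiating in the parameters to obtain moments is borrowed from Strichartz's treatment of the Radon transform [15]. Here it is combined with analyticity in the bias and applied to an arbitrary distribution.

**Lemma 2.2.** *Let $\tau$ be a distribution on $\mathbb C$ that vanishes on $B$. Let $\nu$ be a compactly supported complex measure on $\mathbb C^d$ such that*

$$\int\tau_\varphi(\mathbf a\cdot\mathbf z)\,d\nu(\mathbf z)=0\qquad\text{for all }\mathbf a\in A,\ \varphi\in C_c^\infty(B).\tag{7}$$

*Then $\tau$ vanishes on $A\cdot\mathbf z+B$ for every $\mathbf z\in\operatorname{supp}\nu$.*

**Proof.** Put $Y=\operatorname{supp}\nu$ and $T=\operatorname{supp}\tau$. Call $\mathbf a\in A$ *free* if $(\mathbf a\cdot Y+b_0)\cap T=\emptyset$ for some $b_0\in B$. The free weights form an open set, because $Y$ is compact and $T$ is closed. This set is nonempty, because $T\cap B=\emptyset$ and $A$ contains arbitrarily small vectors.

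We claim that every free $\mathbf a$ satisfies the stronger condition

$$(\mathbf a\cdot Y+B)\cap T=\emptyset.\tag{8}$$

Fix a free $\mathbf a$ and multi-indices $\alpha,\gamma$. Define a distribution $H$ on $B$ by

$$H(\varphi)=\int\tau_\varphi(\mathbf a\cdot\mathbf z)\,\mathbf z^\alpha\bar{\mathbf z}^\gamma\,d\nu(\mathbf z).$$

Differentiating (7) and using (6) gives $\partial^{|\alpha|}\bar\partial^{|\gamma|}H=0$. Thus $H$ is real-analytic on $B$. If $\varphi$ is supported in a sufficiently small disc about $b_0$, then the support of $\varphi(\cdot-\mathbf a\cdot\mathbf z)$ misses $T$ for all $\mathbf z\in Y$. So $H$ vanishes near $b_0$, and therefore on all of $B$.

This holds for all $\alpha,\gamma$. By the Stone–Weierstrass theorem, $\tau_\varphi(\mathbf a\cdot\mathbf z)\,d\nu(\mathbf z)$ is the zero measure for each $\varphi\in C_c^\infty(B)$. By continuity, $\tau_\varphi(\mathbf a\cdot\mathbf z)=0$ for every $\mathbf z\in Y$. Every test function on $\mathbf a\cdot\mathbf z+B$ has the form $\varphi(\cdot-\mathbf a\cdot\mathbf z)$, so (8) follows.

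Being free is therefore equivalent to (8). If (8) fails, then $t-\mathbf a\cdot\mathbf z\in B$ for some $t\in T$ and $\mathbf z\in Y$, and this persists under small changes of $\mathbf a$. Hence the free weights also form a closed subset of $A$. Since $A$ is connected, (8) holds for every $\mathbf a\in A$. □

We can now find all measures that annihilate the nodes. Smoothing in the bias and differentiating at zero weight, as in Steps 2 and 4 below, follow [13,17].

**Lemma 2.3.** *Let $s\in S$, let $\nu$ be a compactly supported complex measure on $\mathbb C^d$, and put*

$$F(\mathbf a_1,\dots,\mathbf a_s,b)=\int\prod_{l=1}^s\sigma(\mathbf a_l\cdot\mathbf z+b)\,d\nu(\mathbf z).$$

*Then $F=0$ almost everywhere on $A^s\times B$ if and only if*

$$\operatorname{supp}\nu\subset K\qquad\text{and}\qquad\int Q\,d\nu=0\quad\text{for all }Q\in\mathcal P_{s\Lambda}.\tag{9}$$

**Proof.** By Hölder's inequality and Fubini's theorem, for every choice of weights $F$ is defined for almost every $b$ and is locally integrable in $b$. Changing $\sigma$ on a null set changes $F$ only on a null set. We may thus assume that $\sigma$ is real-analytic on $G$. In Steps 1–3, suppose that $F=0$ almost everywhere on $A^s\times B$.

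*Step 1: reduction to one factor.* For $\varphi\in C_c^\infty(B)$, the function

$$(w_1,\dots,w_s)\mapsto\int\prod_{l=1}^s\sigma(w_l+b)\,\varphi(b)\,db$$

is continuous, by Hölder's inequality and continuity of translation in $L^s_{\rm loc}$. Hence $\int F\varphi\,db$ is continuous in the weights. It vanishes almost everywhere on $A^s$, and so everywhere on $(\operatorname{cl}A)^s$. For *every* choice of weights in $\operatorname{cl}A$, we conclude that $F=0$ for almost every $b\in B$.

If $\sigma\ne0$ almost everywhere on $B$, take the weights $(\mathbf a,0,\dots,0)$, divide by $\sigma(b)^{s-1}$, and put $\psi=\sigma$. Otherwise take the weights $(\mathbf a,\dots,\mathbf a)$ and put $\psi=\sigma^s$. In both cases $\psi$ is locally integrable, and

$$\int\psi_\varphi(\mathbf a\cdot\mathbf z)\,d\nu(\mathbf z)=0\qquad\text{for all }\mathbf a\in A,\ \varphi\in C_c^\infty(B).\tag{10}$$

*Step 2: $\sigma$ is not polyharmonic on $B$.* Then $\psi$ is not polyharmonic on $B$ either. Indeed, in the second case of Step 1, $\psi$ vanishes on a subset of $B$ of positive measure. If it were polyharmonic, Lemma 2.1 would give $\sigma=0$ almost everywhere on $B$, a contradiction.

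The left side of (10) is smooth on $\mathbb C^d$ and vanishes on $A$, so all its derivatives vanish at $0\in\operatorname{cl}A$. By (6),

$$\big(\partial^{|\alpha|}\bar\partial^{|\gamma|}\psi\big)(\varphi)\int\mathbf z^\alpha\bar{\mathbf z}^\gamma\,d\nu=0.$$

For each $\alpha,\gamma$, the first factor is nonzero for some $\varphi$. All moments of $\nu$ therefore vanish, and $\nu=0$. Since $K=\emptyset$ and the converse is trivial, the lemma is proved in this case.

*Step 3: the support of $\nu$ when $\Delta^m\sigma=0$ on $B$.* By Lemma 2.1, there are two possibilities.

- If $\sigma\ne0$ almost everywhere on $B$, put $\tau=\Delta^m\sigma$. Then $\tau_\varphi=\psi_{\Delta^m\varphi}$.
- If $\sigma=0$ on $B$, put $\tau=\sigma^s=\psi$.

In either case $\tau$ vanishes on $B$, and (10) implies (7). Let $\mathbf z\in\operatorname{supp}\nu$. Lemma 2.2 shows that $\tau$, and hence $\Delta^m\sigma$, vanishes on $A\cdot\mathbf z+B$. This set is open and connected, and it meets $B$ because $0\in\operatorname{cl}A$. Its union with $B$ is therefore contained in $G$. Thus $\mathbf z\in K$.

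*Step 4: the moments.* It remains to show that, when $G\ne\emptyset$ and $Y=\operatorname{supp}\nu\subset K$, the vanishing of $F$ is equivalent to the moment condition in (9). The set

$$W=\{(\mathbf a_1,\dots,\mathbf a_s,b):\ \mathbf a_l\cdot Y+b\subset G\text{ for all }l\}$$

is open and contains the connected set $(\operatorname{cl}A)^s\times B$. The function $F$ is real-analytic on $W$. To see this, extend $\sigma$ holomorphically from $G\subset\mathbb R^2$ to a neighbourhood in $\mathbb C^2$ and integrate over the compact set $Y$.

Consequently, $F=0$ almost everywhere on $A^s\times B$ if and only if all derivatives of $F$ in the weights, including that of order zero, vanish on $\{0\}\times B$. These derivatives are

$$\prod_{l=1}^s\big(\partial^{|\alpha_l|}\bar\partial^{|\gamma_l|}\sigma\big)(b)\int\mathbf z^{\alpha_1+\dots+\alpha_s}\,\bar{\mathbf z}^{\gamma_1+\dots+\gamma_s}\,d\nu.\tag{11}$$

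By Lemma 2.1(b), the product in front of the integral is not identically zero on $B$ exactly when $(|\alpha_l|,|\gamma_l|)\in\Lambda$ for every $l$. A pair $(\alpha,\gamma)$ is a sum of $s$ such pairs exactly when $(|\alpha|,|\gamma|)\in s\Lambda$. So all the expressions (11) vanish on $B$ if and only if $\nu$ annihilates $\mathcal P_{s\Lambda}$. □

The last lemma passes from spanning to convergence. Its first step uses the subsequence argument of Jones [11]; compare Sakai [14] for deterministic projections with bounded gaps. Its second step uses a second-moment recursion of the kind studied in [1,3,4]. We claim no novelty for the identically distributed case.

**Lemma 2.4.** *Let $P_1,P_2,\dots$ be independent random orthogonal projections on a separable Hilbert space, and let $M_n=\mathbb EP_n$. Suppose that a bounded positive operator $M$ and an integer $L$ satisfy*

$$M_{n+1}\le M\le M_{n+1}+\dots+M_{n+L}\qquad(n\ge0).\tag{12}$$

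*Then almost surely every $P_n$ vanishes on $\ker M$. For each $f$, the vectors $(I-P_n)\cdots(I-P_1)f$ converge in norm, almost surely, to the orthogonal projection of $f$ onto $\ker M$.*

**Proof.** For $h\in\ker M$ we have $\mathbb E\|P_nh\|^2=\langle M_nh,h\rangle=0$. Separability gives the first assertion. Restricting to $(\ker M)^\perp$, we may assume that $M$ is injective.

*Step 1: the mean iteration.* Fix $k\ge0$ and a vector $h$. Put $h_k=h$, and for $n>k$ put

$$h_n=(I-M_n)h_{n-1},\qquad\delta_n=\langle M_nh_{n-1},h_{n-1}\rangle.$$

Since $0\le M_n\le I$,

$$\|h_n-h_{n-1}\|^2\le\delta_n\le\|h_{n-1}\|^2-\|h_n\|^2,$$

so $\sum\delta_n\le\|h\|^2$. For $1\le j\le L$,

$$\|M_{n+j}^{1/2}h_n\|\le\delta_{n+j}^{1/2}+\|h_{n+j-1}-h_n\|\le\sum_{i=1}^L\delta_{n+i}^{1/2}.$$

By (12), $\sum_n\langle Mh_n,h_n\rangle<\infty$. Hence $n\langle Mh_n,h_n\rangle\to0$ along a subsequence. Along it, the bounded sequence $h_n$ tends weakly to zero, because $M^{1/2}$ has dense range. The Cauchy–Schwarz inequality and $M_j\le M$ give

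$$\|h_n\|^2=\langle h,h_n\rangle-\sum_{j=k+1}^n\langle M_jh_{j-1},h_n\rangle\le|\langle h,h_n\rangle|+\|h\|\big(n\langle Mh_n,h_n\rangle\big)^{1/2}.$$

The right side tends to zero along the subsequence. As $\|h_n\|$ is nonincreasing, $h_n\to0$.

*Step 2: the fluctuations.* Define

$$\Phi_k(h)=\lim_{n\to\infty}\mathbb E\|(I-P_n)\cdots(I-P_{k+1})h\|^2,\qquad c=\sup_{k\ge0}\ \sup_{\|h\|\le1}\Phi_k(h)\le1.$$

Each $\Phi_k$ is a decreasing limit of nonnegative Hermitian quadratic forms, and so is such a form. By independence, $\Phi_{n-1}(u)=\mathbb E\,\Phi_n((I-P_n)u)$. Since $(P_n-M_n)u$ has mean zero,

$$\begin{aligned}\Phi_{n-1}(u)&=\Phi_n((I-M_n)u)+\mathbb E\,\Phi_n((P_n-M_n)u)\\&\le\Phi_n((I-M_n)u)+c\big(\langle M_nu,u\rangle-\|M_nu\|^2\big)\\&\le\Phi_n((I-M_n)u)+\tfrac c2\big(\|u\|^2-\|(I-M_n)u\|^2\big).\end{aligned}$$

Take $u=h_{n-1}$ and sum over $n>k$. Since $\Phi_n(h_n)\le\|h_n\|^2\to0$, we obtain $\Phi_k(h)\le\frac c2\|h\|^2$. Thus $c\le c/2$, and $c=0$.

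The norms $\|(I-P_n)\cdots(I-P_1)f\|$ therefore tend to zero in mean square. They are nonincreasing, so they also tend to zero almost surely. □

## 3. The limit of the incremental fully complex ELM

### 3.1. Function approximation

For $f\in L^2(\mu)$, define $f^*$ as follows. On $Z\setminus K$, let $f^*=f$. On $Z\cap K$, let $f^*$ be the orthogonal projection of $f|_{Z\cap K}$ onto the closure of $\mathcal P_\Gamma$ in $L^2(Z\cap K,\mu)$.

**Theorem 3.1.** *Let $\sigma$ satisfy (3), and let $\{g_n\}$ be randomly generated from $(A,B,S)$. For every finite Borel measure $\mu$ on a compact set $Z\subset\mathbb C^d$ and every $f\in L^2(\mu)$, the networks (2) satisfy $\|f_n-f^*\|\to0$ with probability one. In particular, with probability one,*

$$\lim_{n\to\infty}\|f-f_n\|^2=\inf_{Q\in\mathcal P_\Gamma}\int_{Z\cap K}|f-Q|^2\,d\mu.\tag{13}$$

**Proof.** Let $P_n$ be the orthogonal projection onto the span of $g_n$. Then $e_n=(I-P_n)e_{n-1}$. Let $M^{(s)}$ be the mean of this projection for a node of order $s$.

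In case (i) of Definition 2.1, condition (12) holds with $L=1$ and $M=\sum_s\mathbb P(s_1=s)M^{(s)}$. In case (ii), $S$ is finite and (12) holds with $M=\sum_{s\in S}M^{(s)}$. By Lemma 2.4, $f_n$ converges almost surely to the orthogonal projection of $f$ onto $V=(\ker M)^\perp$.

A function $h$ lies in $\ker M$ exactly when, for every $s\in S$, we have $\langle g,h\rangle=0$ for $\pi_s$-almost every node $g$. The distribution $\pi_s$ has the same null sets as Lebesgue measure on $A^s\times B$. Apply Lemma 2.3 with $d\nu=\bar h\,d\mu$. Since $K$ is closed, we obtain

$$\ker M=\{h:\ h=0\ \ \mu\text{-a.e. on }Z\setminus K,\ \text{ and }h\perp\mathcal P_\Gamma\}.$$

Therefore

$$V=L^2(Z\setminus K,\mu)\ \oplus\ \operatorname{cl}_{L^2(Z\cap K,\mu)}\mathcal P_\Gamma,\tag{14}$$

and the projection of $f$ onto $V$ is $f^*$. □

Refitting all the output weights does not change the limit.

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, let $\tilde f_n$ be the least-squares approximation of $f$ from the span of $g_1,\dots,g_n$. Then $\|\tilde f_n-f^*\|\to0$ with probability one.*

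**Proof.** By Lemma 2.4, all the nodes lie in $V$ almost surely. Since $f-f^*\perp V$, the function $\tilde f_n$ is also the least-squares approximation of $f^*$. Thus $\|f^*-\tilde f_n\|\le\|f^*-f_n\|$. □

Say that I-ELM is *universal for* $\mu$ if, for each $f\in L^2(\mu)$, it converges to $f$ almost surely. By (13), this holds exactly when $\mathcal P_\Gamma$ is dense in $L^2(Z\cap K,\mu)$. To express the condition through $\sigma$, let $s^*=\sup S$. Call $\sigma$ *exceptional* on an open set in the following cases:

- $s^*=1$, and $\sigma$ is polyharmonic there;
- $2\le s^*<\infty$, and $\sigma$ or $\bar\sigma$ is polyanalytic there;
- $s^*=\infty$, and $\sigma$ or $\bar\sigma$ is holomorphic there.

**Theorem 3.3.** *Under the hypotheses of Theorem 3.1, the following hold.*

*(a) If $\sigma$ is not exceptional on $B$, then I-ELM is universal for every $\mu$.*

*(b) Suppose that $\sigma$ is exceptional on $B$, that $\mu$ is Lebesgue measure on $Z$, and that $Z\cap K$ has an interior point. Then the limit (13) is positive for $f=|z_1|^{2k}$ with some integer $k$.*

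*(c) Let $A=\{|\mathbf a|<R\}$, and let $\mu$ be Lebesgue measure on the closure $Z$ of a bounded open set. Then I-ELM is universal for $\mu$ if and only if $\sigma$ is not exceptional on $B$ or $\mu(Z\cap K)=0$.*

*(d) Let $A=\mathbb C^d$, and suppose that $\sigma$ is not almost everywhere zero on $B$. Then I-ELM is universal for all $Z$ and $\mu$ if and only if $\sigma$ is not exceptional on $\mathbb C$.*

**Proof.** (a) If $s^*=1$, then $\Lambda=\mathbb N_0^2$. If $2\le s^*<\infty$, then $\Lambda$ contains all pairs $(p,0)$ and $(0,q)$, so $s^*\Lambda=\mathbb N_0^2$. If $s^*=\infty$, then $\Lambda$ contains $(0,0)$, $(1,0)$ and $(0,1)$, so $(p,q)\in s\Lambda$ whenever $s\ge p+q$. In each case $\mathcal P_\Gamma$ contains all polynomials in $\mathbf z,\bar{\mathbf z}$, and these are dense.

(b) We first find $k\ge1$ such that $\min(p,q)<k$ throughout $\Gamma$.

- If $s^*=1$ and $\Delta^m\sigma=0$ on $B$, take $k=m$.
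- If $2\le s^*<\infty$ and $\bar\partial^m\sigma=0$ on $B$, then $q\le s^*(m-1)$ throughout $\Gamma$.
- If $s^*=\infty$ and $\bar\partial\sigma=0$ on $B$, then $q=0$ throughout $\Gamma$.

The conjugate cases are symmetric. The operator $(\partial_{z_1}\bar\partial_{z_1})^k$ annihilates $\mathcal P_\Gamma$. It therefore annihilates every $L^2$ limit of such polynomials, as a distribution on the interior of $Z\cap K$. But it maps $|z_1|^{2k}$ to $(k!)^2$.

(c) Sufficiency follows from (a) and (13). For necessity, note that by (5) the set $K$ is empty, a closed ball or all of $\mathbb C^d$, so its boundary is null. If $\mu(Z\cap K)>0$, then $Z$ meets the interior of $K$, and hence so does the interior of $Z$. If $\sigma$ is also exceptional on $B$, then (b) applies.

(d) If $G\ne\mathbb C$, then $\sigma$ is not polyharmonic on $\mathbb C$, and so is not exceptional there. In this case $K\subset\{0\}$. Moreover $(0,0)\in\Lambda$, so $\mathcal P_\Gamma$ contains the constants and (13) vanishes.

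If $G=\mathbb C$, then $K=\mathbb C^d$. By analyticity, $\sigma$ is exceptional on $B$ exactly when it is exceptional on $\mathbb C$. Now apply (a) and (b). □

**Remark 1.** The three classes are distinct. With Gaussian parameters, $\sigma(w)=\operatorname{Re}e^w$ fails for additive nodes but is universal with two factors. The function $\sigma(w)=\bar we^w$ fails for every bounded set of orders but is universal for unbounded random orders. No finite bound on the order admits more universal activation functions than the bound two.

**Remark 2.** For continuous $\sigma$, the function $F$ in Lemma 2.3 is continuous, so the lemma describes the measures that annihilate all nodes. By the Hahn–Banach theorem, the closed span of the nodes in $C(Z)$ consists exactly of those $f\in C(Z)$ whose restriction to $Z\cap K$ is a uniform limit of elements of $\mathcal P_\Gamma$. For continuous activation functions, this extends the uniform approximation theorem of [17] to product nodes and restricted parameters.

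**Remark 3.** If $\sigma$ is real-analytic on $\mathbb C$, then $F$ is real-analytic on the whole parameter space. Its vanishing on any set of positive measure forces $F\equiv0$. For such $\sigma$, Theorems 3.1 and 3.2 therefore hold for arbitrary absolutely continuous distributions $\pi_s$, with $K$ and $\Gamma$ computed from $A=\mathbb C^d$ and $B=\mathbb C$.

### 3.2. Algorithmic implementation

Theorem 3.3 suggests drawing the order of each node at random. A geometric distribution gives $s^*=\infty$ at an average cost of two factors per node.

**Algorithm.** The input consists of samples $(\mathbf z_j,t_j)$, $j=1,\dots,N$, with distinct $\mathbf z_j$, and a tolerance $\varepsilon>0$.

*Step 1.* Set $E_j=t_j$ for all $j$.

*Step 2.* While $\sum_j|E_j|^2>\varepsilon^2$, do the following.

(a) Draw $s\ge1$ with probability $2^{-s}$, and draw the parameters of a node $g$ from $\pi_s$.

(b) Add $g$ to the network with output weight $\beta=\sum_jE_j\overline{g(\mathbf z_j)}\big/\sum_j|g(\mathbf z_j)|^2$, or $\beta=0$ if the denominator vanishes.

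(c) Replace each $E_j$ by $E_j-\beta g(\mathbf z_j)$.

This is (2) for the counting measure on the inputs. By Theorem 3.3(a), the loop ends almost surely if neither $\sigma$ nor $\bar\sigma$ is holomorphic on $B$.

## 4. Verification on examples

We apply the theorems to the settings tested in [10], and then examine the hypotheses. All conclusions are analytical, and $d=1$ throughout.

In Sections 4.1 and 4.2, $\sigma$ is the principal branch of arcsin, arccos, arcsinh, arctan or arctanh, with any finite values at the branch points. Each satisfies (3) for all $s$. Each is holomorphic and nonpolynomial off two cuts, which run outward from $\pm1$ or from $\pm\mathrm i$, and each jumps across its cuts. If $B$ meets a cut, then $K=\emptyset$. Otherwise $G$ is the complement of the cuts, and $\mathcal P_\Gamma$ consists of the holomorphic polynomials, whatever $S$ is.

### 4.1. Function approximation

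Let $A=\{|a|<R\}$ with $R<\infty$, and let $B=\{|b|<r\}$. By (5),

$$K=\emptyset\quad(r>1),\qquad K=\{|z|\le(1-r)/R\}\quad(r\le1).\tag{15}$$

For $r\ge1$, I-ELM is universal for every $\mu$. For $r<1$, its limit is holomorphic on the interior of $Z\cap K$ when $\mu$ is area measure. The function approximation experiments in [10] use $r=R=1$, exactly at the threshold.

**Example 1.** Let $Z$ be the square $0\le x,y\le1$ with area measure. The first target in [10] is $f=e^{\mathrm iy}(1-x^2-y^2)$. It satisfies

$$\bar\partial f=-e^{\mathrm iy}\big(z+\tfrac12(1-|z|^2)\big)\ne0\qquad(y>0).$$

So I-ELM converges to this target if and only if $r\ge1$. No finite weight radius and no admissible choice of orders compensates for a smaller bias radius. The second target in [10] is $\sin z$. It is a uniform limit of holomorphic polynomials on $Z$, and so is learned for all $r$ and $R$.

**Example 2.** Let $Z$ be the closed unit disc with area measure, let $f(z)=\bar z$, and suppose that $t=(1-r)/R\in(0,1)$. On $\{|z|\le t\}$, the function $\bar z$ is orthogonal to every holomorphic polynomial. I-ELM therefore converges almost surely to the discontinuous function $\bar z\,\mathbf 1_{\{|z|>t\}}$. Its squared error tends to $\pi t^4/2$.

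### 4.2. Channel equalization

In the equalization experiment of [10], both $A$ and $B$ are the square $\{|\operatorname{Re}w|<1,\ |\operatorname{Im}w|<1\}$. A branch point lies on the boundary of $B$, and $A$ contains a disc about $0$. Thus $Az+B$ contains a branch point whenever $z\ne0$, and $K=\{0\}$.

Since $\mathcal P_\Gamma$ contains the constants, I-ELM with these ranges is universal for every compactly supported input distribution. This includes empirical distributions and discontinuous targets such as decision functions.

### 4.3. Necessity of the sampling hypotheses

The next two examples use bounded, nonlinear, piecewise continuous activation functions that are polyharmonic on no nonempty open set. They show that neither the condition $0\in\operatorname{cl}A$ nor the restriction on the orders can simply be omitted. They also show that Theorem 3.1 of [10] fails in its stated generality.

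**Example 3 (weights bounded away from zero).** Let $s_n=1$, and take any distribution with $|a|\ge\delta>0$ and $|b|\le c$. Put

$$\sigma(w)=\exp(w/\bar w)-1\quad(w\ne0),\qquad\sigma(0)=0.$$

Functions with zero means on all circles surrounding the origin, of which this is one, were studied by Globevnik [6]. With $\theta=\arg w$, we have $\sigma=\sum_{k\ge1}e^{2\mathrm ik\theta}/k!$ and

$$\Delta^me^{2\mathrm ik\theta}=|w|^{-2m}e^{2\mathrm ik\theta}\prod_{j=0}^{m-1}(4j^2-4k^2).$$

The product is nonzero for $k\ge m$. Since $\sigma$ is real-analytic on $\mathbb C\setminus\{0\}$, it is polyharmonic on no nonempty open set.

Let $Z=\{r_1\le|z|\le r_2\}$ with area measure, where $r_2>r_1>c/\delta$. On a circle $|z|=t\ge r_1$,

$$\frac{az+b}{\overline{az+b}}=\frac{z(az+b)}{\bar at^2+\bar bz}.$$

The right side is holomorphic near $\{|z|\le t\}$ and vanishes at $0$. So $\sigma(az+b)$ has mean zero on each such circle, and every node is orthogonal to the constants. For the target $f=1$, all the networks $f_n$ are zero.

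**Example 4 (growing orders).** Let $\sigma(w)=\exp(\mathrm i\operatorname{Re}w)$, so that $\Delta\sigma=-\sigma$. Let $Z$ be the unit square with area measure. Let the real and imaginary parts of all parameters be independent standard normal variables.

A node $g$ of order $s$ is a unimodular constant times $e^{\mathrm i(\xi_1x+\xi_2y)}$, where $\xi$ is centred Gaussian with covariance $sI$. The density of $\xi$ is at most $1/(2\pi s)$. Plancherel's theorem gives

$$\mathbb E|\langle h,g\rangle|^2\le\frac{2\pi}s\|h\|^2.$$

Since $\|g\|=1$, the choice $s_n=7n^2$ yields

$$\mathbb E\|e_n\|^2\ge\|f\|^2\prod_{k=1}^\infty\Big(1-\frac{2\pi}{7k^2}\Big).$$

The product is positive. Thus convergence to any nonzero target fails with positive probability, although the parameter distributions have full support.

## 5. Conclusions

The almost sure limit of the complex I-ELM is determined by the blind set $K$ and the set of degrees $\Gamma$. Outside $K$, every square-integrable target is recovered. On $K$, the network recovers exactly the projection of the target onto the closure of $\mathcal P_\Gamma$. This replaces the sufficient conditions of [10] by a necessary and sufficient one, shows what product nodes add to additive nodes, and gives the exact sampling threshold for the standard activation functions with branch cuts.

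The results concern the limit and give no rate. They do not cover activation functions with poles, which violate (3), or deterministic orders that recur with unbounded gaps. For weights bounded away from zero, the limit is determined here only when the activation function is real-analytic.
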